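# Mean-Field Control on Sparse Graphs: From Neighborhood Distributions to a State of Optimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field control (MFC) on sparse graphs replaces the joint state of many agents by the law of a decorated rooted neighborhood. Schmidt and Cui (2026) showed that, with $h$ steps remaining, the value depends only on the law of the $h$-hop neighborhood. At maximum degree $\Delta\ge3$, this law has doubly exponentially many coordinates. We show that $\exp(O(h^2))$ linear statistics of it suffice, and we determine the exponent. For shared policies with $p$ parameters, dynamic programming closes exactly on $(\Delta-1)^{ph^2/2+O(h)}$ statistics. For approximate values, $(\Delta-1)^{(1+o(1))ph^2/4}$ statistics suffice. Both constants, $1/2$ and $1/4$, are optimal, the second even at constant error per step. The lower bounds apply to every critic that mean-pools neighborhood features, whatever its depth. We also obtain the sharp exponent for discounted infinite horizons, and show that $\Theta(h^2/\varepsilon^2)$ sampled neighborhoods are necessary and sufficient for error $\varepsilon$ per step.

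## 1. Introduction

Classical MFC is tractable because its state is small. With finitely many agent states, the mean field is a probability vector whose length depends on neither the population nor the horizon. On a sparse graph this vector no longer determines its own evolution, since each agent reacts to a few particular neighbors.

Schmidt and Cui (2026) restore a closed description by lifting the mean field to a law on decorated rooted graphs. Their main result, *horizon-dependent locality* (their Theorem 2), says that the value at time $t$ depends only on the law of the $(T-t)$-hop neighborhood. They build a dynamic programming principle (DPP) on this marginal and propose to represent the value by a graph neural network (GNN) with mean pooling.

This state is very large. With $h=T-t$, the number of decorated $h$-hop neighborhoods is doubly exponential in $h$, already for binary states on the 3-regular tree. Locality therefore bounds the width of the pooled layer only by a doubly exponential number.

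We determine how much of the neighborhood law is needed. Actions are tracked through the parameters of the shared policy, and the degree in these parameters grows only like the volume of a ball. This gives a closed state of dimension $\exp(O(h^2))$, which we prove optimal up to lower-order terms in the exponent.

### 1.1. Related Work

The closest work is Schmidt and Cui (2026), whose model we use. It rests on local weak convergence (Benjamini and Schramm, 2001) and on its application to interacting processes by Lacker et al. (2023). We know of no earlier general reduction of their state and no lower bound on its size.

**Control on sparse graphs.** Jiang et al. (2026) prove convergence of optimal values under local-global convergence, for static problems and decentralized diffusions. In networked reinforcement learning, decay conditions reduce the radius on which values depend (Qu et al., 2020; Zhang et al., 2022; Chakraborty et al., 2026). We assume no decay and reduce the dimension instead.

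**Width of pooled representations.** Wagstaff et al. (2019) and Zweig and Bruna (2022) prove width lower bounds for Deep Sets (Zaheer et al., 2017). Our lower bounds must hold for the value function of one finite control model as its horizon grows.

**Techniques.** Describing a state by its predictions is the idea behind predictive state representations (Littman et al., 2001). Square-root degree reduction goes back to Newman and Rivlin (1976) and Carne (1985). Our main construction combines probability amplification (Valiant, 1984) with oscillation and bit extraction by composition (Telgarsky, 2016; Bartlett et al., 2019). It ends with the standard approximate-rank argument for parities (see Klivans and Sherstov, 2010).

### 1.2. Core Contributions

We prove: (i) an exact DPP on $\exp(O(h^2))$ linear statistics of the $h$-hop law, without continuity assumptions; (ii) an approximate version with half the exponent, which also covers Erdős–Rényi graphs and discounted infinite horizons; (iii) lower bounds matching both leading constants at bounded degree; and (iv) matching bounds on the number of neighborhoods that must be sampled. We also show that locality of the optimal *policy* fails once larger radii are allowed, and give a replacement that holds for central controllers.

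## 2. Background and Preliminaries

### 2.1. Decorated Graphs and Mean Fields

The state space $\mathcal X$ and action space $\mathcal U$ are standard Borel. Let $\mathcal G_*^{\mathcal X}$ be the space of locally finite rooted graphs $S=((\mathcal G,\rho),\mathbf x)$ with vertex states in $\mathcal X$, up to isomorphism. We write $B_j$ for the ball of radius $j$ around $\rho$, and $S_j$ for the decorated graph it induces.

A *mean field* is a probability measure $\mu$ on $\mathcal G_*^{\mathcal X}$. A finite decorated graph with a uniformly chosen root defines an *empirical* mean field. Finite mixtures of empirical mean fields are local weak limits of finite graphs, as disjoint unions show. Let $\mathcal M_\Delta$ be the set of mean fields supported on graphs of maximum degree at most $\Delta$. For $\Delta\ge3$, these graphs satisfy

$$|B_j|\le 3(\Delta-1)^j. \tag{1}$$

### 2.2. Mean-Pooled Statistics

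**Definition 1 (Width).** For $V:\mathcal M_\Delta\to\mathbb R$ and $\varepsilon\ge0$, let $w(V,\varepsilon)$ be the least $w$ for which there are a bounded measurable $\phi:\mathcal G_*^{\mathcal X}\to\mathbb R^w$ and an arbitrary $g:\mathbb R^w\to\mathbb R$ with

$$\Big|V(\mu)-g\Big(\int\phi\,d\mu\Big)\Big|\le\varepsilon\qquad\text{for all }\mu\in\mathcal M_\Delta .$$

A GNN encoder followed by mean pooling and a readout has this form. For finite $\mathcal X$, the locality theorem corresponds to letting $\phi$ list the indicators of all $h$-hop neighborhoods.

## 3. The Control Framework

### 3.1. Agents and Shared Policies

At each step, an agent with 1-hop neighborhood $S_1$ draws an action $u\sim\pi(\cdot\mid S_1)$. It earns $r(S_1,u)\in[0,1]$ and draws its next state from $P(\cdot\mid S_1,u)$. The draws of different agents are conditionally independent. The policy $\pi$ is shared and may change with time. We assume only that $P$ and $r$ are measurable.

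**Definition 2 ($p$-Parameter Model).** Let $p\ge1$. A $p$-parameter model consists of $P$, $r$, a nonempty closed set $\Psi\subseteq[0,1]^p$, and 1-hop policies $\kappa_c$ for $c\in\{0,1\}^p$. Its admissible policies are

$$\pi_\psi=\sum_{c\in\{0,1\}^p}\Big(\prod_{a=1}^p\psi_a^{c_a}(1-\psi_a)^{1-c_a}\Big)\kappa_c,\qquad\psi\in\Psi .$$

The model is *finite* if $\mathcal X$ and $\mathcal U$ are finite.

Thus each agent tosses $p$ private coins with biases $\psi_1,\dots,\psi_p$ and acts on the outcome. This covers all policies that map $n$ possible observations to laws on a finite $\mathcal U$, with $p=n(|\mathcal U|-1)$. For each observation, assign a coin to every action but the last, and play the first action whose coin shows 1, or else the last.

In particular, **for finite $\mathcal X$, $\mathcal U$ and bounded degree, the class of all 1-hop policies has this form.** So does the tabular class in the experiments of Schmidt and Cui, at any degree.

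### 3.2. The Limiting System

Let $\mathcal T(\mu,\psi)$ be the mean field after one step of $\pi_\psi$. Starting from $\mu$, let

$$f^\mu_\ell(\psi_0,\dots,\psi_\ell)$$

be the expected reward of the root at step $\ell$, when $\pi_{\psi_i}$ is used at step $i$. We regard it as a function on the whole cube $[0,1]^{p(\ell+1)}$. The flow of mean fields is deterministic, so it suffices to optimize over parameter sequences. The finite-horizon and discounted values are

$$V^h(\mu)=\sup_{\psi_i\in\Psi}\sum_{\ell<h}f_\ell^\mu,\qquad V^\infty_\gamma(\mu)=\sup_{\psi_i\in\Psi}\sum_{\ell\ge0}\gamma^\ell f_\ell^\mu\quad(0<\gamma<1).$$

When all 1-hop policies are admissible, $V^{T-t}$ is the undiscounted value $V_t$ of Schmidt and Cui.

## 4. Dynamic Programming on a State of Optimal Dimension

### 4.1. Horizon-Dependent Dimension

**Theorem 1 (Horizon-Dependent Dimension).** *Fix $p\ge1$ and $\Delta\ge3$, and put $\lambda=\log(\Delta-1)$. Let $h\ge2$. Implicit constants depend only on $p$ and $\Delta$, and in (iii) on $\gamma$.*

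*(i) Every $p$-parameter model satisfies*
$$\log w(V^h,0)\le\tfrac p2\lambda h^2+O(h).$$
*There is a finite $p$-parameter model with $\log w(V^h,0)\ge\frac p2\lambda h^2-O(h)$.*

*(ii) Every $p$-parameter model satisfies, for $0<\varepsilon\le1$,*
$$\log w(V^h,\varepsilon)\le\tfrac p4\lambda h^2+O\big(h\log(h+\log(1/\varepsilon))\big).$$
*For every $\delta>0$ there are a finite $p$-parameter model and $c_0>0$ such that, for all large $h$,*
$$\log w(V^h,c_0h)\ge(1-\delta)\tfrac p4\lambda h^2 .$$

*(iii) Put $H_\varepsilon=\log(1/\varepsilon)/\log(1/\gamma)$. As $\varepsilon\to0$, every $p$-parameter model satisfies*
$$\log w(V_\gamma^\infty,\varepsilon)\le(1+o(1))\tfrac p4\lambda H_\varepsilon^2 .$$
*For the model in (ii), the left side is at least $(1-\delta)\frac p4\lambda H_\varepsilon^2$ for small $\varepsilon$.*

*The upper bounds in (i) and (ii) use features of the $h$-hop neighborhood only. The lower bounds use only finite mixtures of empirical mean fields, and remain true if the value is optimized over all 1-hop policies.*

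**Remark 1.** For finite models with all 1-hop policies admissible, the doubly exponential state thus shrinks to dimension $\exp(O(h^2))$, and some models need $\exp(\Omega(h^2))$. By (ii), the worst-case leading exponent is the same for exponentially small errors as for a small constant error per step.

The statistics behind (i) also evolve autonomously, so they can replace the $h$-hop law as the state of the control problem.

**Theorem 2 (Finite-Dimensional DPP).** *Suppose that $\mu$-almost surely $|B_j|\le b_j$ for all $j$, with integers $b_j$. Then $\mathbf f_h(\mu)=(f_0^\mu,\dots,f_{h-1}^\mu)$ is a tuple of polynomials in a fixed space of dimension at most*

$$2\prod_{j<h}(b_j+1)^p .$$

*Its coefficient vector is $\int\phi\,d\mu$ for a bounded function $\phi$ of $S_h$. For $\mathbf f=(f_0,\dots,f_{h-1})$, define the linear map $A_\psi\mathbf f=(f_1(\psi,\cdot),\dots,f_{h-1}(\psi,\cdot))$. Then*

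$$\mathbf f_{h-1}(\mathcal T(\mu,\psi))=A_\psi\mathbf f_h(\mu),\qquad V^h(\mu)=v_h(\mathbf f_h(\mu)),$$

*where $v_0=0$ and*

$$v_h(\mathbf f)=\max_{\psi\in\Psi}\big\{f_0(\psi)+v_{h-1}(A_\psi\mathbf f)\big\}. \tag{2}$$

*The maxima are attained, and maximizers form an optimal policy. The discounted problem has an optimal stationary rule $\mu\mapsto\psi$.*

The last sentence answers, for $p$-parameter models, the question on stationary policies in the conclusion of Schmidt and Cui. If a small error is allowed, each ball volume can essentially be replaced by its square root.

**Theorem 3 (Square-Root Compression).** *Let $b_0,\dots,b_{h-1}$ be positive integers, let $0<\varepsilon\le1$, and put*

$$\Lambda=\log(h/\varepsilon)+p\sum_{j<h}\log(2b_j+1).$$

*There is a bounded function $\phi$ of $S_h$ with at most $h\prod_{j<h}(1+\sqrt{2b_j\Lambda})^p$ coordinates such that the following holds. For every mean field $\mu$, the vector $\int\phi\,d\mu$ lists the coefficients of polynomials $\tilde f_\ell^\mu$ with*

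$$\sum_{\ell<h}\|f_\ell^\mu-\tilde f_\ell^\mu\|_\infty\le\varepsilon+h\,\mu\big(|B_j|>b_j\text{ for some }j<h\big).$$

Running (2) on these polynomials gives the value within this error and a policy within twice this error.

**Remark 2 (Unbounded Degrees).** The local limit of $G(N,d/N)$ with $d>1$ satisfies $\mathbb E|B_j|\le hd^j$ for $j<h$. Take $b_j=\lceil h^3d^j/\varepsilon\rceil$ and apply Markov's inequality. For arbitrary initial states, error $2\varepsilon$ is then achieved with $\exp\big(\frac p4h^2\log d+O(h\log(h/\varepsilon))\big)$ statistics.

### 4.2. Limits of Pooled Critics

The exact lower bound can be realized on any given graph.

**Theorem 4 (Lower Bound on Every Graph).** *For each $p$ there is a finite $p$-parameter model with the following property. Let $G$ be a finite graph with vertices at distance $h\ge2$ from a vertex $o$. Let $D_j$ be the set of vertices at distance $j$ from $o$ that lie on a shortest path from $o$ to one of them. Any mean-pooled statistic that determines $V^h$ on all mixtures of empirical mean fields of decorations of $G$ has dimension at least*

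$$\prod_{j=2}^{h-1}\binom{|D_j|+p}{p}.$$

*The same holds if the value is optimized over all 1-hop policies.*

On large tori of dimension $d\ge2$ we have $j\le|D_j|\le|B_j|\le(2j+1)^d$. Theorems 2 and 4 then give worst-case dimension $\exp(\Theta(h\log h))$, whereas the $h$-hop law has $\exp(\Theta(h^d))$ coordinates.

Theorem 4 exploits very small differences in value. The robust bound in Theorem 1(ii) needs a different construction. Finite-state agents extract about $\lambda(h-t)/(2\log2)$ bits from each parameter used at time $t$. A constant fraction of all agents is then rewarded according to a parity of these bits.

### 4.3. Sampling the Mean Field

If random error is allowed, a few sampled neighborhoods can stand in for their law.

**Theorem 5 (Sample Size).** *Let $\mu\in\mathcal M_\Delta$ and $e^{-h}\le\varepsilon\le1$. In every $p$-parameter model, $O(h^2/\varepsilon^2)$ independent samples of $S_h$ suffice to estimate $V^h(\mu)$ within $\varepsilon h$ and to find a $2\varepsilon h$-optimal policy, with probability at least $2/3$.*

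*There are a finite $p$-parameter model and $c_0>0$ such that, for $\varepsilon\le c_0$ and large $h$, every estimator of the value with this guarantee needs $\Omega(h^2/\varepsilon^2)$ samples.*

### 4.4. Policies of Unrestricted Radius

Theorem 2 of Schmidt and Cui also asserts that the optimal policy depends only on the $(T-t)$-hop neighborhood. For 1-hop policies this is automatic. For policies of arbitrary radius it fails, by the classical obstruction to 2-coloring a cycle locally.

To see this, take $\mathcal G=\mathbb Z$ and $T=2$, with independent fair bits in the initial states. Each agent first chooses one of two colors, and then earns the fraction of its neighbors with the other color. Under a $k$-hop policy, the colors on an edge have the same law as on the odd cycle of length $2k+3$. The value is therefore at most $1-1/(2k+3)$.

Now mark each vertex whose $j$-ball carries only ones, and play the parity of the distance to the nearest mark. At most one edge between consecutive marks is monochromatic, so the value is at least $1-2^{-2j-1}$. Hence no finite radius is optimal.

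Radius $h$ does remain sufficient for the *objective* that a central controller maximizes, provided latent variables are allowed. Let $Q_h(\mathbf x,\mathbf u)$ be the optimal action value, per agent, of a controller that sees all states and chooses all actions.

**Theorem 6 (Latent Locality).** *Let $\mathcal X$ and $\mathcal U$ be finite. For all $h,m\ge1$ there are a finite set $\mathcal Z$ and a function $q$ with the following property. Let $G$ have $N$ vertices and $h$-balls of size at most $b_h$. Give each vertex $m$ independent uniform labels, collected in $\omega$. With probability at least $1-2he^{-N}$, for all $\mathbf x$ and $\mathbf u$,*

$$\Big|Q_h(\mathbf x,\mathbf u)-\max_{\mathbf z\in\mathcal Z^N}\frac1N\sum_iq\big(((G,i),\mathbf x,\mathbf u,\omega,\mathbf z)_h\big)\Big|\le h^2b_h\sqrt{\frac{1+\log(|\mathcal X||\mathcal U|)}{2m}} .$$

The proof uses a sampled Bellman recursion (Rust, 1997; Kearns et al., 2002), with a union bound as in the round collapse of Babai and Moran (1988). The number $m$ needed for a given error does not depend on $N$.

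## 5. Conclusion and Discussion

Horizon-dependent locality identifies which neighborhoods matter. We have determined how many statistics of their law matter: in the worst case, the logarithm of this number is asymptotic to $\frac p2\lambda h^2$ for exact values and to $\frac p4\lambda h^2$ for approximate ones.

The upper bounds need a finitely parameterized policy class, and they do not control the cost of computing the features. The constant $1/4$ is approached by a sequence of finite models, and we do not know whether one model attains it. For the class of all 1-hop policies our bounds match in the order $h^2$, but not in the constant. Finally, the hard instances are engineered, and particular models such as epidemics may admit much smaller states.

## A. Proof of Theorem 2

Write $f_\ell^S$ for $f_\ell^{\delta_S}$, so that $f_\ell^\mu=\int f_\ell^S\,\mu(dS)$.

**Lemma 1.** *The function $f_\ell^S$ depends only on $S_{\ell+1}$, and*

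$$f_\ell^S(\psi)=\sum_c W_S(c)\prod_{i=0}^\ell\prod_{a=1}^p\prod_{v\in B_{\ell-i}}\psi_{i,a}^{c_{i,a,v}}(1-\psi_{i,a})^{1-c_{i,a,v}}, \tag{3}$$

*where $c$ ranges over binary arrays and $W_S(c)\in[0,1]$ does not depend on $\psi$.*

*Proof.* The reward at step $\ell$ uses the root's action and the states in $B_1$. The states in $B_k$ at time $i+1$ are generated from the coins in $B_k$ and the states in $B_{k+1}$ at time $i$, by kernels that do not involve $\psi$. By backward induction, step $i$ contributes only through coins in $B_{\ell-i}$ and states in $B_{\ell-i+1}$. Condition on all these coins, which are independent, and let $W_S(c)$ be the conditional expected reward. ∎

By (3), $f_\ell^S$ has degree at most $b_{\ell-i}$ in $\psi_{i,a}$. It therefore lies in a space of dimension $\prod_{j\le\ell}(b_j+1)^p$. These dimensions at least double with $\ell$, which gives the stated bound on their sum.

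By interpolation, the coefficients are fixed linear combinations of finitely many values of $f_\ell^S$ on the cube. They are thus bounded measurable functions of $S_h$. Let $\phi$ list them, and put $\phi=0$ where $|B_j|>b_j$ for some $j<h$.

The graph does not change in time, and the Markov property gives

$$f_\ell^{\mathcal T(\mu,\psi)}(\cdot)=f^\mu_{\ell+1}(\psi,\cdot).$$

This is the update rule. Define $v_h(\mathbf f)=\max_{\Psi^h}\sum_{\ell<h}f_\ell$, a maximum of a polynomial over a compact set. Maximizing first over $\psi_1,\dots,\psi_{h-1}$ gives (2) and the claim on maximizers.

The discounted return converges uniformly, so it is continuous on the compact space $\Psi^{\mathbb N}$. The same splitting gives

$$V_\gamma^\infty(\mu)=\max_{\psi\in\Psi}\{f_0^\mu(\psi)+\gamma V_\gamma^\infty(\mathcal T(\mu,\psi))\},$$

with a nonempty compact set of maximizers. Always choose the lexicographically least one. Iterating the identity $k$ times shows that this rule loses at most $\gamma^k/(1-\gamma)$. Since $k$ is arbitrary, it is optimal. ∎

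## B. Proof of Theorem 3

Fix $\ell<h$ and $S$ with $|B_j|\le b_j$ for all $j<h$. Index the variables by $e=(i,a)$, put $n_e=b_{\ell-i}$, and substitute $\psi_e=\sin^2(\vartheta_e/2)$. Then $f_\ell^S$ becomes a trigonometric polynomial $F(\vartheta)$ that is even and of degree at most $n_e$ in each $\vartheta_e$.

For real $x$ and $y$,

$$\Big|\sin\frac{x+\mathrm iy}2\Big|^2+\Big|\cos\frac{x+\mathrm iy}2\Big|^2=\cosh y\le e^{y^2/2}.$$

Taking absolute values in (3) therefore gives $|F(x+\mathrm iy)|\le\exp(\sum_en_ey_e^2/2)$ for real vectors $x,y$. The $k$-th Fourier coefficient of $x\mapsto F(x+\mathrm iy)$ is $\hat F(k)e^{-k\cdot y}$. Choosing $y_e=-k_e/n_e$ yields

$$|\hat F(k)|\le\exp\Big(-\sum_e\frac{k_e^2}{2n_e}\Big).$$

Discard every $k$ with $|k_e|>\sqrt{2n_e\Lambda}$ for some $e$. Each discarded coefficient has modulus at most $e^{-\Lambda}$, and there are at most $\prod_{j<h}(2b_j+1)^p$ of them. The uniform error is thus at most $\varepsilon/h$.

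By evenness, what remains is a linear combination of the products $\prod_e\cos(k_e\vartheta_e)$ with $0\le k_e\le\sqrt{2n_e\Lambda}$. These are products of Chebyshev polynomials in $1-2\psi_e$. There are at most $\prod_{j<h}(1+\sqrt{2b_j\Lambda})^p$ of them.

Let $\phi(S)$ list the coefficients for all $\ell<h$. If a ball bound fails, put $\phi(S)=0$, which costs at most 1 for each $\ell$. Integrating over $\mu$ proves the claim. ∎

## C. Proof of Theorem 4

Let $J(\mu,\pi)$ denote the return, finite-horizon or discounted, of a sequence $\pi$ of 1-hop policies. Let $V$ be its supremum over some admissible class. Call finitely many mean fields $\mu_\alpha^\pm$ a *signed family of scale $\theta>0$* if there are functions $F_\alpha$ with

$$J(\mu_\alpha^\pm,\pi)=\tfrac\theta2\big(1\pm F_\alpha(\pi)\big)\quad\text{for every sequence }\pi\text{ of 1-hop policies}.$$

**Lemma 2.** *Suppose that a mean-pooled statistic of dimension $w$ determines $V$ within $\varepsilon$ on all mixtures of a signed family. Then there is a subspace $Z$ of codimension at most $w$ such that*

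$$\Big|\sum_\alpha z_\alpha F_\alpha(\pi)\Big|\le\frac{4\varepsilon}\theta\|z\|_1\qquad\text{for all }z\in Z\text{ and all admissible }\pi .$$

*Proof.* Let $Z$ be the kernel of $z\mapsto\sum_\alpha z_\alpha\int\phi\,d(\mu_\alpha^+-\mu_\alpha^-)$. For $z\in Z$ with $\|z\|_1=1$, put $\mu_z=\sum_\alpha|z_\alpha|\mu_\alpha^{\operatorname{sgn}z_\alpha}$. The mean fields $\mu_z$, $\mu_{-z}$ and their midpoint have the same statistic. Every policy earns $\theta/2$ at the midpoint, so $V(\mu_{\pm z})\le\theta/2+2\varepsilon$. Now use $J(\mu_{\pm z},\pi)=\frac\theta2(1\pm\sum_\alpha z_\alpha F_\alpha(\pi))$. ∎

**The model.** Let $\mathcal U=\{0,1\}$ and $\Psi=[0,1]^p$. A state consists of a fixed type in $\{0,\dots,p\}$ and a status in $\{\text{idle},\text{waiting},0,1,+,-\}$. Under $\pi_\psi$, an agent of type $a\ge1$ plays its $a$-th coin, and an agent of type 0 plays 1.

Call an agent *done* if its status is 0 or 1. A waiting agent with a done neighbor takes as its status the product of the statuses of its done neighbors, multiplied by its own action if its type is nonzero. Nothing else changes. An agent of status $\pm$ with a done neighbor earns $(1\pm Y)/2$, where $Y$ is the product of the statuses of its done neighbors. All other rewards vanish.

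**The decorations.** Give $o$ the status $\pm$, give $D_h$ the status 1, and let $D_1,\dots,D_{h-1}$ wait. All other vertices are idle. For $2\le j<h$, choose nonnegative integers $\alpha_{j,1},\dots,\alpha_{j,p}$ with sum at most $|D_j|$, and give type $a$ to exactly $\alpha_{j,a}$ vertices of $D_j$. All remaining types are 0.

Each vertex of $D_j$ has a neighbor in $D_{j-1}$ and, if $j<h$, one in $D_{j+1}$. It has none in later layers. By induction, the done vertices at time $i<h$ are exactly $D_{h-i}\cup\dots\cup D_h$. Hence $o$ is rewarded only at step $h-1$. At that step, $Y$ is the product of the actions of all vertices of nonzero type, where those in $D_j$ act at step $h-1-j$.

No such vertex is adjacent to $o$, and no other vertex's transition uses the sign. So the law of $Y$ is independent of the sign under every sequence of 1-hop policies. We obtain a signed family of scale $1/|G|$ with

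$$F_\alpha(\psi)=\prod_{j=2}^{h-1}\prod_{a=1}^p\psi_{h-1-j,a}^{\alpha_{j,a}} .$$

These monomials are distinct, hence linearly independent on the cube. Lemma 2 with $\varepsilon=0$ forces $Z=\{0\}$. Thus $w$ is at least the number of arrays $\alpha$, which is the stated product. ∎

## D. Proof of Theorem 1

### D.1. Upper Bounds and the Exact Lower Bound

Insert (1) into Theorems 2 and 3. We have $\sum_{j<h}\log b_j=\lambda h^2/2+O(h)$ and $\Lambda=O(h^2+\log(1/\varepsilon))$. This gives the upper bounds in (i) and (ii). For (iii), choose $h=H_\varepsilon+O(1)$ with $\gamma^h/(1-\gamma)\le\varepsilon/2$, and apply Theorem 3 with error $\varepsilon/2$.

For the lower bound in (i), apply Theorem 4 to the ball of radius $h$ in the $\Delta$-regular tree. Here $\binom{|D_j|+p}p\ge(\Delta-1)^{jp}/p!$.

### D.2. Storing Digits in a Bias

**Lemma 3.** *Let $M\ge2$ and $K=64M^2$. Let $Y_x$ be the mean of $K$ independent Bernoulli$(x)$ variables. There are maps $\chi:[0,1]\to\{0,1\}$ and $\mathrm{dig}:[0,1]\to\{1,\dots,M\}$ such that $\xi(x)=\mathbb E\chi(Y_x)$ has the following property. For all digits $d_1,\dots,d_k\in\{1,\dots,M\}$ there is $x_1\in[0,1]$ whose iterates $x_{j+1}=\xi(x_j)$ satisfy*

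$$\mathbb P\big(\mathrm{dig}(Y_{x_j})=d_j\big)\ge\tfrac34\qquad(1\le j\le k).$$

*Proof.* Put $\tau=1/(8M)$. Split $[\frac14,\frac34)$ into $M$ cells $[m_d-2\tau,m_d+2\tau)$. Let $\mathrm{dig}$ return the index of the cell, or 1 outside the cells. Let $\chi$ be the indicator of the union of the right halves of the cells. Put $I_d=[m_d-\tau,m_d+\tau]$.

Chebyshev's inequality gives $\mathbb P(|Y_x-x|\ge\tau)\le1/(4K\tau^2)=\frac14$. Consequently $\mathrm{dig}(Y_x)=d$ with probability at least $\frac34$ for $x\in I_d$. It also follows that $\xi(m_d-\tau)\le\frac14$ and $\xi(m_d+\tau)\ge\frac34$.

Since $\xi$ is a polynomial, $\xi(I_d)$ contains $[\frac14,\frac34]$ and hence every $I_{d'}$. Choose $x_k\in I_{d_k}$, and then successively choose preimages $x_j\in I_{d_j}$. ∎

### D.3. A Finite Model That Computes Parities

**Proposition 1.** *For every $\eta\in(0,1)$ there are a finite $p$-parameter model and a constant $C$ such that the following holds for all large integers $s$. There are an integer $n$ with*

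$$n\log2\ge(1-\eta)\tfrac p4\lambda s^2,$$

*a time $s'\le s+C\log s$, a number $\zeta\ge\frac13$, and empirical mean fields $\mu_\alpha^\pm\in\mathcal M_\Delta$, $\alpha\in\{0,1\}^n$, with two properties.*

*(a) Under every sequence $\pi$ of 1-hop policies, the expected reward from $\mu_\alpha^\pm$ is 0 before step $s'$. At each step from $s'$ on, it equals $\frac\zeta2(1\pm F_\alpha(\pi))$ for some function $F_\alpha$.*

*(b) For each $\beta\in\{0,1\}^n$ there is a parameter sequence $\psi^\beta$ with $|F_\alpha(\psi^\beta)-(-1)^{\alpha\cdot\beta}|\le\frac14$ for all $\alpha$.*

*Proof.* Fix a large integer $L$. Let $M$ be the largest power of two with $K=64M^2\le(\Delta-1)^{L-1}$. Then

$$\log M\ge\tfrac12\big((L-1)\lambda-\log256\big). \tag{4}$$

As before, $\mathcal U=\{0,1\}$, $\Psi=[0,1]^p$, and an agent of type $a$ plays its $a$-th coin under $\pi_\psi$. Transitions are deterministic given the actions.

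Each vertex stores one of $\Delta^2+1$ colors, chosen so that vertices within distance two have different colors. It can therefore distinguish its neighbors and address messages to them. It also stores its role and the colors of the neighbors it reads. The roles and registers described below have sizes bounded in terms of $L$, $\Delta$ and $p$. They thus define one finite model, and $s$ affects only the graph and the initial states.

**Step 1: The core graph.** Finite $\Delta$-regular graphs of arbitrarily large girth exist (Erdős and Sachs, 1963). Take one with girth greater than $2s$. Choose a maximal set of edges at pairwise distance at least $L$, and subdivide each once. Call the new vertices *ports* and the resulting graph $H$.

Ports have degree two, and distinct ports are at distance greater than $L$. By maximality, every vertex is within distance $L+1$ of a port.

A *predecessor* of a directed edge $v\to v'$ is an edge $v''\to v$ with $v''\ne v'$. Going back $L$ steps from an edge involves $L$ choices of predecessor. At most one choice is made at a port, and each other choice has $\Delta-1$ options. So every edge has at least $(\Delta-1)^{L-1}\ge K$ backward chains of length $L$.

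**Step 2: Iterating $\xi$.** Suppose that all vertices of a copy of $H$ have type $a$ and are told to start at step $t$. Every directed edge $e$ carries a bit $y_e$, stored at its tail. Its first value, available at time $t+1$, is the tail's action at step $t$.

The copy then works in blocks of $L$ steps. A block begins with the one-entry list $(y_e)$ on each edge. At each step, the list on $e$ is replaced by the concatenation, in color order, of the lists on its predecessors. In the last step, the tail also computes the mean $Y$ of the first $K$ entries, sets $y_e=\chi(Y)$, and records $\mathrm{dig}(Y)$. Lists have length at most $(\Delta-1)^L$, and block $j$ ends at time $t+1+jL$.

If $jL\le s$, the girth condition implies that distinct backward chains of length $jL$ from $e$ end at distinct vertices. The $K$ entries used on $e$ in block $j$ therefore depend on disjoint sets of actions, and under the policies $\pi_\psi$ they are independent. By induction, their mean has the law of $Y_{x_j}$, where $x_1=\psi_{t,a}$ and $x_{j+1}=\xi(x_j)$.

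**Step 3: Copies and clocks.** Let

$$\mathcal I=\{(t,a,j):t\ge L+3,\ 1\le a\le p,\ j\ge1,\ t+1+jL\le s\}.$$

Then $|\mathcal I|=ps^2/(2L)-O(s)$. Put $n=|\mathcal I|\log_2M$. By (4), the required bound on $n$ holds when first $L$ and then $s$ are large.

For each $(t,a,j)\in\mathcal I$, take $R=\lceil8\log(8|\mathcal I|)\rceil$ copies of $H$ of type $a$. Attach a new *socket* vertex to every port of every copy. To each socket attach a path of length $s$, along which tokens move toward the port at unit speed. Place two tokens on this path initially, so that they reach the port at times $t-L-1$ and $t+1+jL$.

The first token starts a signal that floods the copy. Each core vertex stores its distance $k\le L+1$ to the nearest port, and waits $L+1-k$ steps after the signal first arrives. All vertices of the copy thus start at step $t$.

The second token tells the port to keep, permanently, the digit just recorded on one designated outgoing edge. The socket copies this digit. All sockets hold their digits by time $s+2$.

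**Step 4: The circuit.** For each port $v$ of $H$, connect the sockets of all copies of $v$ to a separate circuit. For each index in $\mathcal I$, the circuit takes the most frequent of the $R$ digits, with ties broken by a fixed rule. It reads the results as a string $\hat\beta\in\{0,1\}^n$ and outputs $\alpha\cdot\hat\beta\bmod2$. Each bit of $\alpha$ is stored in the initial state of the gate that multiplies by it.

Each vote is a function of $O(\log s)$ bits. Its disjunctive normal form gives a circuit of fan-in two, size $s^{O(1)}$ and depth $O(\log s)$. A binary tree computes the parity. Implementing fan-out by binary trees of copying gates keeps all degrees at most three, with size $s^{O(1)}$ and depth $O(\log s)$.

Every gate is a vertex that stays blank until all its inputs are available. The timing therefore depends on neither $\alpha$ nor the actions, and is the same for all ports.

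**Step 5: Rewards.** Every vertex of $H$ is within distance $L+1$ of a port, so we have used $s^{O(1)}$ vertices per circuit. Send each output down a complete binary tree of depth $O(\log s)$ with at least that many leaves. The leaves then form a fraction $\zeta\ge\frac13$ of all vertices. They receive their outputs at a common time $s'\le s+C\log s$. The whole graph has maximum degree $\Delta$.

All leaves store the same sign $\pm$. Once a leaf holds an output $y$, it earns $(1\pm(-1)^y)/2$ at every step. There are no other rewards. This defines $\mu_\alpha^\pm$.

**Step 6: Verification.** Only the actions of core vertices affect transitions. Core vertices are not adjacent to leaves, and the sign is never transmitted. Hence the law of the outputs is independent of the sign under all 1-hop policies. This proves (a), with $F_\alpha$ the average of $\mathbb E(-1)^y$ over the circuits.

For (b), read $\beta$ as an array of digits indexed by $\mathcal I$. For each $(t,a)$, use Lemma 3 to choose $\psi^\beta_{t,a}$ for the digits $(\beta_{t,a,j})_j$. Choose all other parameters arbitrarily.

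Fix a circuit and an index. By Step 2, its $R$ digits are each correct with probability at least $\frac34$. They are independent, since they come from different copies. By Hoeffding's inequality, the vote fails with probability at most $e^{-R/8}\le1/(8|\mathcal I|)$. Thus $\mathbb P(\hat\beta\ne\beta)\le\frac18$, which proves (b). ∎

### D.4. The Robust Lower Bounds

By (a), the $\mu_\alpha^\pm$ form a signed family. Its scale is $\theta=\zeta(h-s')$ for horizon $h>s'$, and $\theta=\zeta\gamma^{s'}/(1-\gamma)$ under discounting. Let $V$ be the value over any class of 1-hop policies containing the $\pi_\psi$. We claim that

$$w(V,\varepsilon)>\tfrac34\,2^n\qquad\text{whenever }\varepsilon<\theta/16. \tag{5}$$

Otherwise, Lemma 2 gives a subspace $Z$ of dimension at least $2^n/4$. Let $\Pi$ be the orthogonal projection onto $Z$. The vectors $e_\beta=((-1)^{\alpha\cdot\beta})_\alpha$ form an orthogonal basis with squared norms $2^n$, so

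$$\sum_\beta\|\Pi e_\beta\|_2^2=2^n\dim Z .$$

Hence some $z=\Pi e_\beta$ satisfies $\|z\|_2^2\ge2^n/4$. For this $z$,

$$\langle z,e_\beta\rangle=\|z\|_2^2\ge\tfrac12\,2^{n/2}\|z\|_2\ge\tfrac12\|z\|_1 .$$

Property (b) gives $\sum_\alpha z_\alpha F_\alpha(\psi^\beta)\ge\frac14\|z\|_1$. Lemma 2 then forces $\varepsilon\ge\theta/16$, a contradiction. This proves (5).

For (ii), take $s=\lfloor(1-\eta)h\rfloor$. Then $\theta\ge\eta h/4$ for large $h$. With $c_0=\eta/65$, (5) gives

$$\log w(V^h,c_0h)\ge(1-\eta)^3\tfrac p4\lambda h^2-O(h).$$

For (iii), take $s=\lfloor(1-\eta)H_\varepsilon\rfloor$. Then $\theta\ge\gamma^{s+C\log s}/3>16\varepsilon$ for small $\varepsilon$, and the same bound holds with $H_\varepsilon$ in place of $h$. Choosing $\eta$ small in terms of $\delta$ completes the proof. ∎

## E. Proof of Theorem 5

**Upper bound.** At most $b=3p(\Delta-1)^h$ coins occur in (3). By coupling them, the normalized return $h^{-1}\sum_{\ell<h}f_\ell^S\in[0,1]$ is $b$-Lipschitz in the maximum norm on $[0,1]^{ph}$.

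Take a grid of mesh $\varepsilon/(4b)$. It has at most $(4b/\varepsilon+2)^{ph}=\exp(O(h^2))$ points. With $k$ samples, the empirical return at a fixed point deviates from its mean by more than $\varepsilon/2$ with probability at most $2e^{-k\varepsilon^2/2}$. A union bound shows that $k=O(h^2/\varepsilon^2)$ makes all grid points accurate with probability at least $2/3$. The error is then at most $\varepsilon$ on the whole cube, and maximizing the empirical return gives both conclusions.

**Lower bound.** Use the finite-horizon family of Appendix D.4 with $\eta=\frac12$, so that $n=\Omega(h^2)$ and $\theta\ge h/8$. Take $c_0=1/44$ and $\kappa=44\varepsilon\le1$. Let $\nu$ be the uniform mixture of the $\mu_\alpha^\sigma$, with $\sigma=\pm1$. Let $\nu_\beta$ be the mixture with weights

$$2^{-n-1}\big(1+\kappa\sigma(-1)^{\alpha\cdot\beta}\big).$$

By Proposition 1,

$$V^h(\nu)=\theta/2,\qquad V^h(\nu_\beta)\ge\theta/2+3\kappa\theta/8>\theta/2+2\varepsilon h .$$

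A successful estimator therefore distinguishes $k$ samples of $\nu$ from $k$ samples of $\nu_\beta$, where $\beta$ is uniform and drawn once. The two laws must have total variation distance at least $1/3$.

Revealing the label $(\alpha,\sigma)$ of every sample can only increase this distance. Given the labels, the samples have the same law in both cases. By orthogonality of the parities, the $\chi^2$-divergence of the label sequences is

$$\mathbb E_{\beta,\beta'}\big(1+\kappa^2\mathbf 1_{\beta=\beta'}\big)^k-1\le2^{-n}e^{k\kappa^2}.$$

This tends to zero if $k\le n/(2\kappa^2)$, and then so does the total variation distance. Hence $k=\Omega(h^2/\varepsilon^2)$. ∎

## F. Proof of Theorem 6

Realize the joint transition as $\mathbf x'=\Phi(\mathbf x,\mathbf u,\omega')$, where vertex $i$ uses its own uniform variable $\omega'_i$. Let $\bar r(\mathbf x,\mathbf u)$ be the average reward. With $Q_0=0$ and $C_k=\max_{\mathbf u}Q_k$, Bellman's equation reads

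$$Q_k(\mathbf x,\mathbf u)=\bar r(\mathbf x,\mathbf u)+\mathbb E\,C_{k-1}(\Phi(\mathbf x,\mathbf u,\omega')).$$

Suppose that two states differ only on a set $A$, and write $B_j(A)$ for its $j$-neighborhood. Under the same action and noise, their rewards and successors differ only on $B_1(A)$. By induction, their values $C_k$ differ by at most $N^{-1}\sum_{j=1}^k|B_j(A)|$. So for $k\le h$, changing one coordinate changes $C_k$ by at most $\Gamma/N$, where $\Gamma=hb_h$.

Write the labels as fields $\omega^1,\dots,\omega^m$. The average $m^{-1}\sum_jC_k(\Phi(\mathbf x,\mathbf u,\omega^j))$ is a function of $mN$ independent variables, each with influence at most $\Gamma/(mN)$. By the bounded differences inequality (McDiarmid, 1989), it deviates from its mean by more than $\tau$ with probability at most $2\exp(-2\tau^2mN/\Gamma^2)$. Take

$$\tau=\Gamma\sqrt{\frac{1+\log(|\mathcal X||\mathcal U|)}{2m}} .$$

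With probability at least $1-2he^{-N}$, no such deviation occurs for any $\mathbf x$, $\mathbf u$ and $k<h$.

Define $\hat Q_0=0$ and

$$\hat Q_k(\mathbf x,\mathbf u)=\bar r(\mathbf x,\mathbf u)+\frac1m\sum_{j=1}^m\max_{\mathbf u'}\hat Q_{k-1}\big(\Phi(\mathbf x,\mathbf u,\omega^j),\mathbf u'\big).$$

On the event above, $\|\hat Q_k-Q_k\|_\infty\le\|\hat Q_{k-1}-Q_{k-1}\|_\infty+\tau$ for $k\le h$. Hence $\|\hat Q_h-Q_h\|_\infty\le h\tau$.

Finally, unroll the recursion over words $\sigma$ in $\{1,\dots,m\}$ of length less than $h$. With $\mathbf x_\varnothing=\mathbf x$, $\mathbf u_\varnothing=\mathbf u$ and $\mathbf x_{\sigma j}=\Phi(\mathbf x_\sigma,\mathbf u_\sigma,\omega^j)$,

$$\hat Q_h(\mathbf x,\mathbf u)=\max_{(\mathbf u_\sigma)_{\sigma\ne\varnothing}}\ \sum_\sigma m^{-|\sigma|}\,\bar r(\mathbf x_\sigma,\mathbf u_\sigma).$$

Let $z^i=(u_\sigma^i)_{\sigma\ne\varnothing}$, which ranges over a finite set $\mathcal Z$ independent of $G$. The weighted reward of vertex $i$ in this sum is a fixed function $q$ of its $h$-hop neighborhood decorated with $\mathbf x,\mathbf u,\omega,\mathbf z$. ∎
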